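# Amortized Langevin Dynamics with Incoherent Features Is Gaussian Variational Inference to Leading Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Langevin dynamics (ALD) samples latent variables by running Langevin dynamics on the last layer of an encoder. It is exact when the features of all data points are linearly independent. We study the opposite regime, in which $d$ features are shared by a much larger dataset, through the stationary law of the minibatch-averaged dynamics. We assume a fixed latent dimension, a batch size comparable to $d$, and potentials with quadratic growth and linearly growing gradients. The posteriors may be multimodal, and the features may depend arbitrarily on the data and the decoder. If a coherence parameter $\kappa$ of the features tends to zero, we prove that the stationary law is a mixture of Gaussian solutions of the variational inference problem, up to $o(d)$ nats. The rate is logarithmic in $1/\kappa$, and $\kappa\to0$ is necessary for this to hold uniformly over potentials. If quadratic forms of the features concentrate, the objective of the Langevin autoencoder agrees asymptotically with an entropy-weighted evidence lower bound for a Gaussian encoder of constant covariance. The main tool is a conditional central limit theorem for deterministic incoherent directions, valid for every random vector with finite second moment.

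## 1 Introduction

Training a deep latent variable model requires an approximation of the posterior $p(z\mid x)$ for every observation $x$. The variational autoencoder (VAE) [1] shares this work across observations through an encoder, usually at the price of a Gaussian approximation. Markov chain Monte Carlo (MCMC) avoids that approximation but runs a separate chain for each observation.

Taniguchi, Iwasawa, Kumagai and Matsuo [2] proposed a way to obtain both advantages. Their *amortized Langevin dynamics* (ALD) writes $z=\Phi g(x)$, with features $g(x)\in\mathbb R^d$, and runs one chain on the matrix $\Phi$. Their *Langevin autoencoder* (LAE) trains a decoder with the resulting samples. They proved that ALD is exact on a fixed batch whose feature vectors are linearly independent.

That condition gives each observation its own degrees of freedom. During training, however, the batch is replaced every few steps, so one matrix serves a dataset much larger than $d$. What does ALD sample when its parameters are shared in this way, and does it keep its advantage over variational inference (VI)?

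We answer this for incoherent features, to leading order in $d$. Coherence is measured by a number $\kappa\in[1/d,1]$ that depends only on the span of the features. We work with the stationary law of the minibatch-averaged dynamics, at fixed latent dimension and under Assumption 1 below, which imposes growth bounds and a batch size comparable to $d$.

- **A central limit theorem.** Take any law of the last layer whose outputs have bounded mean square. If $\kappa\to0$, then revealing $o(d)$ nats about the weights makes the outputs nearly Gaussian for most observations (Theorem 1).
- **ALD and Gaussian VI.** The stationary law is within $Cd\log^{-1/3}(e/\kappa)$ nats of a mixture of Gaussians. On average, the components solve the VI problem to the same accuracy. No convexity is required (Theorem 2).
- **A converse.** For every feature map, some smooth, strongly convex potential keeps all Gaussians $c\kappa d$ nats away from the stationary law (Theorem 3).
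- **The LAE objective.** If quadratic forms of the features concentrate, the LAE objective is asymptotically that of a constant-covariance VAE whose entropy term is weighted by the ratio of width to batch size (Theorem 4).

## 2 Preliminaries

### 2.1 Problem Definition

Let $\mu$ be a distribution of observations, either empirical or a population law. Let $z\in\mathbb R^k$, $U(x,z)=-\log p(x,z;\theta)$ and $g\in L^2(\mu;\mathbb R^d)$. Averaging the potential of [2] over batches of size $n$ gives

$$
V(\Phi)=n\int U(x,\Phi g(x))\,d\mu(x),\qquad d\Phi=-\nabla V(\Phi)\,dt+\sqrt2\,dB. \tag{1}
$$

This is the usual small-step model of Langevin updates with fresh minibatches [3]. When $\mu$ is uniform on $n$ points, it is the equation in [2]. Our object is its stationary law $\pi\propto e^{-V}$ on $\mathbb R^{k\times d}$. We put $\beta=d/n$.

We discard linearly redundant features and change basis so that

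$$
\int gg^\top d\mu=I/d. \tag{2}
$$

The change of basis affects neither the stationary law of the outputs nor any Kullback–Leibler (KL) divergence.

**Assumption 1.** For some $A\ge2$ we have $1/A\le\beta\le A$. The function $U(\cdot,0)$ is integrable, and for some $a\ge0$ with $\int a^2d\mu\le1$,

$$
|U(x,z)-U(x,z')|\le A\big(a(x)+|z|+|z'|\big)|z-z'|,\qquad
U(x,z)-U(x,0)\ge \frac{|z|^2}{A}-Aa(x)^2 .
$$

The conditions on $U$ hold, with a suitable $A$, for a Gaussian prior, a Gaussian likelihood with a Lipschitz decoder, and square-integrable data. ReLU decoders are included.

For a law $q$ of $\Phi$, we write $q^x$ for the law of $\Phi g(x)$. For a law $\nu$, we write $\nu^{\mathsf G}$ for the Gaussian with the same mean and covariance, and $h(\nu)$ for its differential entropy. The norm $\|\cdot\|$ is the Frobenius norm, and $W_2$ is the quadratic Wasserstein distance. Constants $C_k$ depend only on $k$, constants $C$ only on $(k,A)$, and constants $c>0$ are absolute.

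### 2.2 Coherence

Let $\sigma$ be the law of $g(x)/|g(x)|$ under the probability measure $|g|^2d\mu$. Then $\int uu^\top d\sigma=I/d$. The *coherence* of the features is

$$
\kappa=d\iint\langle u,v\rangle^4\,d\sigma(u)\,d\sigma(v). \tag{3}
$$

Since $\iint\langle u,v\rangle^2d\sigma\,d\sigma=1/d$, we have $1/d\le\kappa\le1$. Under the rank condition of [2], normalization (2) makes the features of the batch orthonormal, so $\kappa=1$. Two settings give small coherence.

**Finite datasets.** Let $\mu$ be uniform on $N$ points, with leverage scores $\lambda_i=d|g(x_i)|^2/N$. Separating the diagonal terms in (3) gives

$$
d/N\le\kappa\le\max_i\lambda_i+\max_{i\ne j}\cos^2\angle\big(g(x_i),g(x_j)\big).
$$

**Bounded kurtosis.** Suppose $\int f^4d\mu\le M(\int f^2d\mu)^2$ for every $f$ in the span of the features. Then $\int|g|^4d\mu\le M$. Pairs in which either feature vector has squared norm below $\tau$ contribute at most $2\tau$ to $\kappa$, and the others contribute at most $M^2/(d\tau^2)$. Hence $\kappa\le3(M^2/d)^{1/3}$. Polynomials of degree at most $r$ in Gaussian or uniform binary data satisfy the hypothesis with $M=9^r$, by hypercontractivity. The bound holds however their coefficients were learned.

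## 3 Main Results

### 3.1 The Stationary Law

We begin with a statement about arbitrary random weights. It involves no potential.

**Theorem 1.** *Assume (2). Let $\Phi$ be a random $k\times d$ matrix with $\mathbb E\|\Phi\|^2<\infty$, and let $G$ be an independent standard Gaussian matrix. For every $s_0>0$ there is $s\in[s_0,2s_0]$ such that the conditional law $P_Y$ of $\Phi$ given $Y=\sqrt s\,\Phi+G$ satisfies*

$$
\mathbb E\int W_2^2\big(P_Y^x,(P_Y^x)^{\mathsf G}\big)\,d\mu(x)\le\frac{C_k}{s\log(e/\kappa)} .
$$

*The mutual information satisfies $I(\Phi;Y)\le\frac s2\,\mathbb E\|\Phi\|^2$.*

The outputs have mean square $\mathbb E\|\Phi\|^2/d$. If this is bounded and $\kappa\to0$, a slowly decreasing $s_0$ makes the Wasserstein error $o(1)$ and the information $o(d)$.

The proof, in Appendix A, has three steps. For a suitable $s$, the conditional mean of $\Phi$ is stable under a small resampling of $G$. Incoherence then forces its component along most feature directions to be nearly affine in that direction. By Bayes' rule, this component is the gradient of the log-Laplace transform of the corresponding output, so the output is nearly Gaussian.

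The potential $V$ depends on $\Phi$ through one output at a time, and Gaussians maximize entropy at a given covariance. These two facts turn Theorem 1 into a description of the joint law $\pi$.

**Theorem 2.** *Let Assumption 1 hold and put $\varepsilon=\log^{-1/3}(e/\kappa)$. Let $\Phi\sim\pi$, and take $Y$ from Theorem 1 with $s_0=\varepsilon$. Write $\pi_Y$ for the conditional law and $q_Y=\pi_Y^{\mathsf G}$. Then*

$$
I(\Phi;Y)+\mathbb E\,\mathrm{KL}(\pi_Y\|q_Y)+\mathbb E\,\mathrm{KL}(q_Y\|\pi)\le C\varepsilon d, \tag{4}
$$

$$
\mathbb E\int W_2^2(\pi_Y^x,q_Y^x)\,d\mu\le C\varepsilon^2. \tag{5}
$$

*In particular,*

$$
\mathrm{KL}(\pi\,\|\,\mathbb Eq_Y)\le C\varepsilon d,\qquad
\inf_{q\ \mathrm{Gaussian}}\mathrm{KL}(q\|\pi)\le C\varepsilon d .
$$

Incoherence is also necessary.

**Theorem 3.** *For every $\mu$, $g$ and $n$, there is a potential $U$, smooth in $z$, with $\frac12I\preceq\nabla_z^2U\preceq\frac32I$, such that*

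$$
\inf_{q\ \mathrm{Gaussian}}\mathrm{KL}(q\|\pi)\ge c\kappa d .
$$

*It satisfies the conditions on $U$ in Assumption 1 with $A=2$.*

Appendices B and C contain the proofs. Taking the supremum over potentials that satisfy Assumption 1, we obtain

$$
c\kappa\ \le\ \sup_U\ \inf_{q\ \mathrm{Gaussian}}\frac{\mathrm{KL}(q\|\pi)}d\ \le\ \frac{C}{\log^{1/3}(e/\kappa)} . \tag{6}
$$

Thus, for fixed $k$ and $A$, Gaussian VI is uniformly exact to leading order if and only if $\kappa\to0$.

### 3.2 Remarks

**Remark 1: The remaining non-Gaussian randomness is shared by all observations.**

Conditioning cannot be omitted from Theorem 1. For example, the last layer could have a random, non-Gaussian bias. The theorem says that all such effects are captured by a single variable carrying $o(d)$ nats about the weights, however large the dataset is.

**Remark 2: The features may be learned.**

The bounds are uniform over features and potentials. They therefore apply when the features have been fitted to the same data and decoder that define $V$.

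**Remark 3: A better sampler does not change the conclusion.**

Theorem 2 concerns $\pi$ itself, so it also covers Hamiltonian Monte Carlo with target $e^{-V}$. With $U$ read as a loss, it covers tempered posteriors of generalized linear models with nonconvex losses satisfying Assumption 1.

### 3.3 Langevin Autoencoder

Fix the features and define

$$
J(\theta)=\frac1n\log\int e^{-V(\Phi)}\,d\Phi .
$$

Whenever differentiation under the integral is valid, $\nabla_\theta J=-\mathbb E_\pi\nabla_\theta V/n$. This is the direction of the mean decoder update of the LAE when the last layer is at equilibrium, so we call $J$ the *LAE objective*. In the exact regime of [2], it equals the log-likelihood $\int\log p(x;\theta)\,d\mu$.

For a law $\nu$ on $\mathbb R^k$, put

$$
\mathcal L_x(\nu)=\mathbb E_\nu\log p(x,z;\theta)+\beta h(\nu).
$$

At $\beta=1$ this is the evidence lower bound. Define also

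$$
J_{\rm VAE}=\sup_{\Phi,\ S\succ0}\int\mathcal L_x\big(\mathcal N(\Phi g(x),S)\big)\,d\mu,
\qquad
\chi=\sup_{\|M\|_{\rm op}\le1}\int\Big|g^\top Mg-\frac{\operatorname{tr}M}d\Big|\,d\mu .
$$

Smallness of $\chi$ is a concentration condition of the kind used for the Marchenko–Pastur law [4]. For instance, $\chi=O(d^{-1/2})$ if $\sqrt d\,g$ has independent, centered coordinates with bounded fourth moments.

**Theorem 4.** *Let Assumption 1 hold, and take $\varepsilon$ and $q_Y$ from Theorem 2.*

*(a) If $|g(x)|=1$ almost everywhere, then*

$$
J-C\varepsilon\le\mathbb E\int\mathcal L_x(q_Y^x)\,d\mu\le\int\sup_{\nu\ \mathrm{Gaussian}}\mathcal L_x(\nu)\,d\mu .
$$

*If also $\beta=1$, this gives*

$$
J\le\int\Big[\log p(x;\theta)-\inf_{\nu\ \mathrm{Gaussian}}\mathrm{KL}\big(\nu\,\|\,p(\cdot\mid x;\theta)\big)\Big]d\mu+C\varepsilon .
$$

*(b) If $d\to\infty$ and $\chi\to0$ with $k$ and $A$ fixed, then $\kappa\to0$ and $J-J_{\rm VAE}\to0$, uniformly over the potentials.*

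The proof is in Appendix D. In the setting of (a) with $\beta=1$ and $\kappa\to0$, the LAE objective falls below the log-likelihood by at least the full Gaussian approximation gap. In (b), the covariance of the equivalent VAE does not even depend on the observation.

## 4 Related Works

**Amortized MCMC** has used encoders to initialize or imitate chains run separately for each observation [5, 6]. Taniguchi et al. [2] placed the chain on the encoder itself. Their theorem lies at the endpoint $\kappa=1$ and is consistent with ours.

**Gaussian VI** has algorithmic guarantees for strongly log-concave targets [7]. Katsevich and Rigollet [8] bound its error for targets $e^{-nv}$, where $v$ is smooth with a unique global minimizer. For bounded derivative parameters, their bounds are small when $d^2\ll n$. They leave open the behavior of the global KL minimizer under multimodality. Their total variation bounds are much finer than (6), while (6) treats the global minimizer for multimodal potentials of the form (1) with $d$ comparable to $n$. Exact free energies for nonconvex models are known for random designs [9, 10]. Those results reach dataset sizes proportional to $d$, but they do not cover arbitrary learned features.

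**Measure decompositions** approximate a Gibbs measure by a mixture of product measures when the gradient of its potential has low complexity [11, 12, 13]. That hypothesis need not hold here, and our components have full covariance matrices. The decomposition by a weak Gaussian observation, and its use in bounding free energies, are due to Eldan [14]. We use the formulation of El Alaoui and Montanari [15] and the pigeonhole argument of the pinning lemma [16, 17]. These works control correlations within the components. Theorem 1 determines the shape of their marginals. The tensor step in Lemma 7 was prompted by Latała's treatment of Gaussian chaoses [18].

**Projection central limit theorems** go back to Sudakov [19] and to Diaconis and Freedman [20]. Quantitative and conditional versions include [21, 22]. There the directions are uniform or Gaussian and independent of the vector. In Theorem 1 the directions are fixed, and the law of the vector may be chosen after seeing them.

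## 5 Toy Example

The following example removes the conditioning. Let $x$ be uniform on $\{-1,1\}^{d-1}$, and take $g(x)=(1,x)/\sqrt d$ and $n=d$. Let $p_0\propto e^{-U_0}$ be a fixed, possibly multimodal, density on $\mathbb R^k$ whose potential satisfies Assumption 1. For any matrix $\Phi_0$, set

$$
U(x,z)=U_0\big(z-\Phi_0g(x)\big).
$$

This encoder can represent every posterior exactly: start from $\Phi_0$ and add a sample of $p_0$ to its bias. ALD selects a different law.

**Corollary 5.** *Suppose $\mathrm{KL}(\cdot\|p_0)$ has a unique Gaussian minimizer $\nu_*$. Under $\pi$, the law of $(\Phi-\Phi_0)g(x)$ is the same for every $x$, and it converges weakly to $\nu_*$ as $d\to\infty$.*

*Proof.* Translate so that $\Phi_0=0$. Then $V$ is invariant under changing the sign of any column other than the first, so $\pi^x$ does not depend on $x$. Also $|g|=1$ and $\kappa\le3/d$.

Write $\nu_*=\mathcal N(m_*,S_*)$ and $\mathcal L=\mathcal L_x$. Consider independent Gaussian columns of covariance $S_*$, with mean $\sqrt d\,m_*$ in the first column and zero elsewhere. All outputs then have law $\nu_*$, so the variational identity (10) below gives $J\ge\mathcal L(\nu_*)$. By Theorem 4(a),

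$$
\mathbb E\int\big[\mathcal L(\nu_*)-\mathcal L(q_Y^x)\big]d\mu\to0 .
$$

On Gaussians, $\mathcal L$ is continuous with compact superlevel sets. Hence $q_Y^x\to\nu_*$ in probability over $(x,Y)$. Apply (5) and average over $(x,Y)$. ∎

Uniqueness holds after almost every small quadratic perturbation of $U_0$. Indeed, the optimal value of $\mathcal L$ is convex in the coefficients of the perturbation, and its gradient, where it exists, determines the first two moments of the optimizer.

## 6 Conclusion

Under Assumption 1 and at fixed latent dimension, sampling the last layer over incoherent features reduces to Gaussian VI to leading order, even for multimodal posteriors. Incoherence is exactly the condition under which this reduction holds uniformly over potentials.

The upper bound in (6) is logarithmic and its constant depends on $k$, so it is not a numerical guarantee at ordinary widths. We do not know the optimal rate. We have not analyzed discretization, mixing times or the training dynamics of the features, and we do not claim that every trained network is incoherent.

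## A Proof of Theorem 1

The proof rests on three lemmas. For $Y=\sqrt s\,\Phi+G$, we use the everywhere defined conditional law

$$
P_y(d\Phi)\propto\exp\big(\sqrt s\,\langle y,\Phi\rangle-s\|\Phi\|^2/2\big)\,P(d\Phi), \tag{7}
$$

where $P$ is the law of $\Phi$. Put

$$
\xi=\mathbb E[G\mid Y]=Y-\sqrt s\,\mathbb E[\Phi\mid Y],
$$

regarded as a function of $(\Phi,G)$. Then $\mathbb E\|\xi\|^2\le kd$. With $G''$ an independent copy of $G$, define

$$
\xi_\rho(\Phi,G)=\mathbb E_{G''}\,\xi\big(\Phi,\rho G+\sqrt{1-\rho^2}\,G''\big).
$$

**Lemma 6.** *For each integer $K\ge1$ there are $s\in[s_0,2s_0]$ and $0<\rho\le1-1/(2K)$ such that $\mathbb E\|\xi-\xi_\rho\|^2\le20kd/K$.*

*Proof.* Let $B$ be a matrix Brownian motion independent of $\Phi$, and let $m_t=\mathbb E[\Phi\mid t\Phi+B_t]$. The endpoint $t\Phi+B_t$ is sufficient for $\Phi$ given the observed path up to time $t$. Thus $m_t$ is a martingale.

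Its error $e(t)=\mathbb E\|\Phi-m_t\|^2$ is at most $kd/t$, by comparison with the estimator $\Phi+B_t/t$. Divide $[s_0,2s_0]$ into $K$ equal intervals. One of them, say $[t,s]$, satisfies

$$
\mathbb E\|m_s-m_t\|^2=e(t)-e(s)\le\frac{kd}{s_0K}.
$$

Let $B'$ agree with $B$ until time $t$ and continue independently. Set $G=B_s/\sqrt s$ and $G'=B_s'/\sqrt s$. This pair is independent of $\Phi$ and has correlation $\rho=t/s$, with $1/(2K)\le1-\rho\le1/K$. Using primes for the quantities built from $B'$, we have

$$
\xi-\xi'=G-G'-\sqrt s\,(m_s-m_s').
$$

Here $\mathbb E\|G-G'\|^2\le2kd/K$. Since $m_t=m_t'$, also $s\,\mathbb E\|m_s-m_s'\|^2\le8kd/K$. Hence $\mathbb E\|\xi-\xi'\|^2\le20kd/K$. Finally, $\xi_\rho=\mathbb E[\xi'\mid\Phi,G]$, so Jensen's inequality applies. ∎

For a unit vector $u$, write $G=G_u+(Gu)u^\top$, where $G_u=G(I-uu^\top)$. The vector $Gu$ has the standard Gaussian law $\gamma_k$ and is independent of $(\Phi,G_u)$. For a square-integrable $k\times d$ matrix function $F(\Phi,G)$, let $r_u(F)$ be the $L^2(\gamma_k)$ distance from

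$$
w\longmapsto F(\Phi,G_u+wu^\top)\,u
$$

to the affine maps $\mathbb R^k\to\mathbb R^k$. This distance is a function of $(\Phi,G_u)$.

**Lemma 7.** *For some $s\in[s_0,2s_0]$,*

$$
\int\big(\mathbb E\,r_u(\xi)^2\big)^{1/2}d\sigma(u)\le9\sqrt k\,\kappa^{1/12}.
$$

*Proof.* Take $s$ and $\rho$ from Lemma 6. The map $F\mapsto(\mathbb E\,r_u(F)^2)^{1/2}$ is a seminorm bounded by $(\mathbb E|Fu|^2)^{1/2}$. Since $\int uu^\top d\sigma=I/d$, the term $\xi-\xi_\rho$ contributes at most $\sqrt{20k/K}$ to the integral.

Expand $\xi$ in Hermite polynomials of $G$. Passing to $\xi_\rho$ multiplies the component of degree $j$ by $\rho^j$. As $j\rho^j\le(1-\rho)^{-1}\le2K$,

$$
\mathbb E\|\nabla_G^2\xi_\rho\|^2\le\sup_j j(j-1)\rho^{2j}\cdot kd\le4K^2kd .
$$

The entries $\partial^2(\xi_\rho)_{ai}/\partial G_{bj}\partial G_{cl}$ have three row indices $a,b,c$ and three column indices $i,j,l$. Regard them as a tensor

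$$
T\in\mathcal H\otimes(\mathbb R^d)^{\otimes3},\qquad \mathcal H=L^2(\mathbb P;\mathbb R^{k^3}),\qquad\|T\|\le2K\sqrt{kd}.
$$

The second derivative of $\xi_\rho u$ with respect to $w=Gu$ is $T(u,u,u)$. A Hermite component of degree $j\ge2$ in $w$ has a second derivative with $j(j-1)\ge1$ times its squared norm. Therefore

$$
\mathbb E\,r_u(\xi_\rho)^2\le\|T(u,u,u)\|_{\mathcal H}^2 .
$$

Let $f(u)\in\mathcal H$ be the unit vector in the direction of $T(u,u,u)$, or zero if that vector vanishes. Then

$$
\int\|T(u,u,u)\|_{\mathcal H}\,d\sigma
=\Big\langle T,\int f(u)\otimes u^{\otimes3}d\sigma\Big\rangle
\le\|T\|\Big(\iint|\langle u,v\rangle|^3d\sigma\,d\sigma\Big)^{1/2}.
$$

By Cauchy–Schwarz, the double integral is at most $(1/d)^{1/2}(\kappa/d)^{1/2}$. The two contributions thus sum to at most

$$
\sqrt{20k/K}+2K\sqrt k\,\kappa^{1/4}.
$$

Choose $K=\lceil\kappa^{-1/6}\rceil$. ∎

**Lemma 8.** *There is $L_0=L_0(k)$ with the following property. Let $L\ge L_0$, and let $\nu$ be a law on $\mathbb R^k$ for which $\Lambda(w)=\log\int e^{\langle w,z\rangle}d\nu$ is everywhere finite. Suppose that $m\in\mathbb R^k$ and $\Gamma\succeq0$ satisfy*

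$$
b:=1+\|\Gamma\|_{\rm op}\le\sqrt L,\qquad
\int_{|w|\le\sqrt L}|\nabla\Lambda(w)-m-\Gamma w|^2dw\le e^{-L}.
$$

*Then $W_2^2(\nu,\nu^{\mathsf G})\le C_kb/L$.*

*Proof.* Translate $\nu$ so that $m=0$. Put $D(w)=\nabla\Lambda(w)-\Gamma w$ and $\alpha=1/(k+2)$.

*Real arguments.* Convexity of $\Lambda$ gives

$$
\langle D(w+v),v\rangle\ge\langle D(w),v\rangle-b|v|^2 .
$$

If $0<|v|\le\delta\le1$ and $v$ makes an angle at most $\pi/3$ with $D(w)$, it follows that $|D(w+v)|\ge|D(w)|/2-b\delta$. Integrating over these $v$ gives

$$
|D(w)|\le2b\delta+C_k\delta^{-k/2}e^{-L/2}\qquad(|w|\le\sqrt L-1).
$$

Take $\delta=e^{-\alpha L}$ and integrate along rays from $\Lambda(0)=0$. For large $L_0$,

$$
\big|\Lambda(w)-\tfrac12w^\top\Gamma w\big|\le C_kLe^{-\alpha L}\le e^{-\alpha L/2}\qquad(|w|\le\sqrt L-1). \tag{8}
$$

*Imaginary arguments.* Let $R^2=\alpha L/(6b)$, so that $1\le R\le\sqrt L-1$. For a unit vector $v$, consider the entire function

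$$
f(\zeta)=\int e^{\zeta\langle v,z\rangle}d\nu-e^{\zeta^2v^\top\Gamma v/2}.
$$

By (8), $|f|\le3e^{\alpha L/12}$ on the disk $|\zeta|\le R$, and $|f|\le3e^{\alpha L/12}e^{-\alpha L/2}$ on $[-R,R]$.

In the upper half-disk, the harmonic measure of the diameter at $iy$ is $1-\frac4\pi\arctan(y/R)$. This is at least $1/3$ for $y\le R/2$. Subharmonicity of $\log|f|$ gives $|f(iy)|\le3e^{-\alpha L/12}$ there. Thus the characteristic functions of $\nu$ and $\mathcal N(0,\Gamma)$ differ by at most $3e^{-\alpha L/12}$ on the ball of radius $R/2$.

*Transport.* Fix a random vector $\eta$ with a Schwartz density whose characteristic function is supported in the ball of radius $1/2$. Convolve both laws with that of $\eta/R$, obtaining densities $p$ and $p'$. Fourier inversion gives

$$
\|p-p'\|_\infty\le C_kR^ke^{-\alpha L/12}.
$$

Both densities have fourth moment at most $C_kb^2$. For $p$, this follows from (8) at the points $\pm e_j/\sqrt b$, where $e_j$ are the coordinate vectors. We use $W_2^2(p,p')\le2\int|z|^2|p-p'|\,dz$ [23, Theorem 6.15] and split the integral at $|z|=L$:

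$$
W_2^2(p,p')\le C_kL^{k+2}R^ke^{-\alpha L/12}+C_kb^2/L^2\le C_kb/L .
$$

Each convolution moves a law by at most $C_k/R$ in $W_2$. Hence $W_2^2(\nu,\mathcal N(0,\Gamma))\le C_kb/L$.

Finally, replace an optimal coupling of these two laws by the Gaussian with the same mean and covariance. This shows that $W_2(\nu^{\mathsf G},\mathcal N(0,\Gamma))\le W_2(\nu,\mathcal N(0,\Gamma))$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 1.** Choose $s$ by Lemma 7. For a unit vector $u$, put $Z=\sqrt s\,\Phi u$ and $w_0=Gu$. Let $\nu$ be the conditional law of $Z$ given $Y$, with covariance $S$ and log-Laplace transform $\Lambda$.

Since $Z+w_0=Yu$, we have $Z-\mathbb E[Z\mid Y]=\mathbb E[w_0\mid Y]-w_0$. Jensen's inequality and an independent coupling give, respectively,

$$
\mathbb E(\operatorname{tr}S)^4\le C_k,\qquad W_2^2(\nu,\nu^{\mathsf G})\le2\operatorname{tr}S. \tag{9}
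$$

Let $M(w)$ be the function $y\mapsto\mathbb E[Z\mid Y=y]$ evaluated at $y=\sqrt s\,\Phi+G_u+wu^\top$. By (7), adding $wu^\top$ to $y$ tilts the conditional law of $Z$ by $e^{\langle w,z\rangle}$. Therefore

$$
\nabla\Lambda(w)=M(w_0+w),\qquad\nabla M(w_0)=S .
$$

Also $\xi(\Phi,G_u+wu^\top)u=Z+w-M(w)$. Hence the $L^2(\gamma_k)$ distance from $M$ to the affine maps is $r_u(\xi)$.

By (9), $\nabla M$ is almost surely $\gamma_k$-integrable. Gaussian integration by parts shows that the best affine approximation of $M$ has slope

$$
\Gamma=\int\nabla M\,d\gamma_k=\mathbb E[S\mid\Phi,G_u]\succeq0 .
$$

In particular, $\mathbb E\|\Gamma\|_{\rm op}^4\le C_k$.

Let $L=\frac1{48}\log(1/\kappa)$, so that $\kappa^{1/12}=e^{-4L}$. Suppose first that $L$ exceeds a sufficiently large constant depending on $k$. Draw $u\sim\sigma$ independently of $(\Phi,G)$, and consider the event

$$
E=\big\{r_u(\xi)\le e^{-2L},\quad|w_0|\le\sqrt L,\quad1+\|\Gamma\|_{\rm op}\le\sqrt L\big\}.
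$$

Lemma 7 and Markov's inequality give $\mathbb P(E^c)\le C_k/L^2$.

On the ball of radius $2\sqrt L$, the density of $\gamma_k$ is at least $(2\pi)^{-k/2}e^{-2L}$. Thus on $E$, for a suitable $m$,

$$
\int_{|w|\le\sqrt L}|\nabla\Lambda(w)-m-\Gamma w|^2dw\le(2\pi)^{k/2}e^{2L}r_u(\xi)^2\le e^{-L}.
$$

Use Lemma 8 on $E$, and (9) with Cauchy–Schwarz on $E^c$. This yields

$$
\int\mathbb E\,W_2^2(\nu,\nu^{\mathsf G})\,d\sigma(u)\le\frac{C_k}{\log(e/\kappa)} .
$$

For bounded $L$, the same inequality follows directly from (9).

When $u=g(x)/|g(x)|$, we have $\Phi g(x)=|g(x)|Z/\sqrt s$. The definition of $\sigma$ now gives the first claim. The second follows from

$$
I(\Phi;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\sqrt s\,\Phi,I)\,\|\,\mathcal N(0,I)\big)=\tfrac s2\,\mathbb E\|\Phi\|^2. \qquad∎
$$

## B Proof of Theorem 2

Subtracting $U(x,0)$ leaves $\pi$ unchanged and shifts all averaged objectives by the same constant. We therefore assume $U(x,0)=0$ here and in Appendix D. Assumption 1 and (2) give

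$$
\frac{\|\Phi\|^2}{Ad}-A\le\frac{V(\Phi)}n\le A\Big(1+\frac{2\|\Phi\|^2}d\Big).
$$

So $\pi$ is well defined, with finite entropy and all moments. Define

$$
\mathcal F(q)=\frac{h(q)-\mathbb E_qV}n=J-\frac{\mathrm{KL}(q\|\pi)}n. \tag{10}
$$

With $v=\mathbb E_q\|\Phi\|^2/d$, the maximum entropy bound gives

$$
\mathcal F(q)\le A-\frac vA+\frac{\beta k}2\log\frac{2\pi ev}k. \tag{11}
$$

The standard Gaussian has $\mathcal F\ge-A(1+2k)$. Hence every law whose value is at least that of the standard Gaussian has $v\le C$. This includes $\pi$, which maximizes $\mathcal F$.

Next, let $\nu_x$ and $\nu_x'$ be possibly random families of laws whose second moments, averaged over $x$ and the randomness, are at most $C$. Optimal couplings, Assumption 1 and Cauchy–Schwarz give

$$
\mathbb E\int\big|\mathbb E_{\nu_x}U(x,\cdot)-\mathbb E_{\nu_x'}U(x,\cdot)\big|\,d\mu
\le C\Big(\mathbb E\int W_2^2(\nu_x,\nu_x')\,d\mu\Big)^{1/2}. \tag{12}
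$$

Theorem 1 with $s_0=\varepsilon$ gives (5) and $I(\Phi;Y)\le C\varepsilon d$. Since $n\le Ad$, inequality (12) gives

$$
\mathbb E\big|\mathbb E_{q_Y}V-\mathbb E_{\pi_Y}V\big|\le C\varepsilon d .
$$

The law $\pi_Y$ has a positive density, so $q_Y$ is nondegenerate. Their first two moments agree, so $\mathrm{KL}(\pi_Y\|q_Y)=h(q_Y)-h(\pi_Y)$. Consequently,

$$
\mathrm{KL}(\pi_Y\|q_Y)+\mathrm{KL}(q_Y\|\pi)=\mathrm{KL}(\pi_Y\|\pi)+\mathbb E_{q_Y}V-\mathbb E_{\pi_Y}V .
$$

Take expectations and use $\mathbb E\,\mathrm{KL}(\pi_Y\|\pi)=I(\Phi;Y)$. This proves (4). The last two claims follow from $\pi=\mathbb E\pi_Y$, joint convexity of KL, and the fact that each $q_Y$ is Gaussian. ∎

## C Proof of Theorem 3

Take

$$
U(x,z)=\frac{|z|^2}2+\frac{\beta|g(x)|^2}2\Big(1-\cos\frac{z_1}{\sqrt\beta\,|g(x)|}\Big),
$$

with the second term equal to zero when $g(x)=0$. The stated bounds hold with $a=0$.

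The rows of $\Phi$ are independent under $\pi$. The first row, divided by $\sqrt\beta$, has law $\pi_1\propto e^{-V_1}$, where

$$
V_1(\phi)=\frac{|\phi|^2}2+\frac d2\int\big(1-\cos\langle\phi,u\rangle\big)d\sigma(u),\qquad
\tfrac12I\preceq\nabla^2V_1\preceq\tfrac32I .
$$

By data processing, it suffices to bound the divergence of a Gaussian from $\pi_1$.

The function $\mathrm{KL}(\mathcal N(m,\Sigma)\|\pi_1)$ is coercive and strictly convex in $(m,\Sigma^{1/2})$. Its minimizer $q$ is centered, by symmetry. Its first-order condition is $\Sigma^{-1}=\mathbb E_q\nabla^2V_1$, so $\frac23I\preceq\Sigma\preceq2I$. All expectations below are under $q$.

Put $c_u=e^{-u^\top\Sigma u/2}\in[1/e,1]$ and

$$
r(\phi)=\nabla V_1(\phi)-\Sigma^{-1}\phi=\frac d2\int\big(\sin\langle\phi,u\rangle-c_u\langle\phi,u\rangle\big)u\,d\sigma .
$$

Then $\nabla r$ is symmetric, $\mathbb E\nabla r=0$ and $\|\nabla r\|_{\rm op}\le1$. With $t=u^\top\Sigma v$, Gaussian integration gives

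$$
P:=\mathbb E|r|^2=\frac{d^2}4\iint c_uc_v\langle u,v\rangle(\sinh t-t)\,d\sigma\,d\sigma,
$$

$$
Q:=\mathbb E\|\nabla r\|^2=\frac{d^2}4\iint c_uc_v\langle u,v\rangle^2(\cosh t-1)\,d\sigma\,d\sigma .
$$

Each kernel $\langle u,v\rangle t^j$ is positive semidefinite. Keep only the cubic term of $\sinh t-t$, and set $T=\int c_uu^{\otimes4}d\sigma$. Since $\|T\|^2\ge e^{-2}\kappa/d$,

$$
P\ge\frac{d^2}{24}\big\langle T,(I\otimes\Sigma^{\otimes3})T\big\rangle\ge c\kappa d .
$$

Since $|t|\le2$, we have $\cosh t-1\le t^2$. With $T_0=\int u^{\otimes4}d\sigma$, this gives

$$
Q\le\frac{d^2}4\big\langle T_0,(I^{\otimes2}\otimes\Sigma^{\otimes2})T_0\big\rangle\le\kappa d .
$$

For $0<\tau\le1/2$, let $q_\tau$ be the image of $q$ under the diffeomorphism $\phi\mapsto\phi-\tau r(\phi)$. Integration by parts gives $\mathbb E\langle\Sigma^{-1}\phi,r\rangle=\mathbb E\operatorname{tr}\nabla r=0$, so $\mathbb E\langle\nabla V_1,r\rangle=P$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we obtain

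$$
\begin{aligned}
\mathrm{KL}(q_\tau\|\pi_1)-\mathrm{KL}(q\|\pi_1)
&=\mathbb E\big[V_1(\phi-\tau r)-V_1(\phi)-\log\det(I-\tau\nabla r)\big]\\
&\le-\tau P+\tau^2(P+Q).
\end{aligned}
$$

Choose $\tau=P/(2(P+Q))$. Since $\mathrm{KL}(q_\tau\|\pi_1)\ge0$,

$$
\mathrm{KL}(q\|\pi_1)\ge\frac{P^2}{4(P+Q)}\ge c\kappa d. \qquad∎
$$

## D Proof of Theorem 4

**Part (a).** We first show that $h(q)\le d\int h(q^x)\,d\mu$ for every nondegenerate Gaussian $q$. This is the Gaussian case of the entropic Brascamp–Lieb inequality [24].

Let $\Sigma$ and $S_x$ be the covariances of $q$ and $q^x$, and put

$$
H=d\int S_x^{-1}\otimes gg^\top d\mu .
$$

Then $\operatorname{tr}(H\Sigma)=kd$, so $\det(H\Sigma)\le1$ by the arithmetic–geometric mean inequality. By (2), the map $(M_x)\mapsto d\int M_x\otimes gg^\top d\mu$ is positive and preserves the identity. The operator Jensen inequality for the logarithm gives

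$$
\log H\succeq-d\int(\log S_x)\otimes gg^\top d\mu .
$$

Take traces and use $|g|=1$. We get $\log\det\Sigma\le-\log\det H\le d\int\log\det S_x\,d\mu$, which is the entropy inequality.

It follows that $\mathcal F(q)\le\int\mathcal L_x(q^x)\,d\mu$. By (4) and (10), $\mathbb E\mathcal F(q_Y)\ge J-C\varepsilon$. This proves the first display of (a). For $\beta=1$, the second follows from

$$
\mathcal L_x(\nu)=\log p(x;\theta)-\mathrm{KL}\big(\nu\,\|\,p(\cdot\mid x;\theta)\big).
$$

**Part (b): coherence.** The definition of $\chi$, applied to $M$ and to $I$, gives

$$
\int\Big|u^\top Mu-\frac{\operatorname{tr}M}d\Big|\,d\sigma\le2\chi\|M\|_{\rm op}.
$$

For a standard Gaussian vector $\zeta\in\mathbb R^d$, set

$$
f(u)=\cos\langle\zeta,u\rangle-e^{-1/2},\qquad M=d\int f(v)\,vv^\top d\sigma .
$$

Both $|f|$ and $\|M\|_{\rm op}$ are at most $2$. Hence

$$
d\iint f(u)f(v)\langle u,v\rangle^2d\sigma\,d\sigma-\Big(\int f\,d\sigma\Big)^2\le8\chi .
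$$

The expectation $\mathbb Ef(u)f(v)=e^{-1}(\cosh\langle u,v\rangle-1)$ lies between $\langle u,v\rangle^2/(2e)$ and $\langle u,v\rangle^2$. Averaging over $\zeta$ gives $\kappa\le2e(8\chi+1/d)$. So $\kappa\to0$ and $\varepsilon\to0$.

**Part (b): lower bound.** The objective defining $J_{\rm VAE}$ obeys the upper bound in (11) with $v=\|\Phi\|^2/d+\operatorname{tr}S$. Its value at $(0,I)$ is at least $-A(1+2k)$. We may therefore restrict its supremum to $v\le C$.

For such a pair, let $q=\mathcal N(\Phi,S\otimes I)$. Then

$$
h(q)/n=\beta h(\mathcal N(0,S)),\qquad q^x=\mathcal N\big(\Phi g(x),|g(x)|^2S\big).
$$

Since $\int(|g|-1)^2d\mu\le\int\big||g|^2-1\big|\,d\mu\le\chi$, inequalities (10) and (12) give

$$
J\ge J_{\rm VAE}-C\sqrt\chi .
$$

**Part (b): upper bound.** By Theorem 2, $J\le\sup_{q\ \mathrm{Gaussian}}\mathcal F(q)+C\varepsilon$. By (11), it suffices to consider $q=\mathcal N(\Phi_0,\Sigma)$ with $\|\Phi_0\|^2+\operatorname{tr}\Sigma\le Cd$.

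For $\tau>0$, let $\Sigma_\tau$ be obtained by capping the eigenvalues of $\Sigma$ at $\tau$. Write $\Sigma_\tau^{ab}$ for its $d\times d$ blocks, and define

$$
S_{ab}=\frac{\operatorname{tr}\Sigma_\tau^{ab}}d,\qquad(S_x)_{ab}=g(x)^\top\Sigma_\tau^{ab}g(x).
$$

We have $\log\det\Sigma-\log\det\Sigma_\tau\le\operatorname{tr}\Sigma/\tau$. The matrix $S$ is the average covariance of a column under $\mathcal N(0,\Sigma_\tau)$. Subadditivity of entropy over columns and concavity of $\log\det$ therefore give

$$
h(q)/n\le\beta h(\mathcal N(0,S))+C/\tau .
$$

Each block has operator norm at most $\tau$, so $\int\|S_x-S\|_1d\mu\le k^2\tau\chi$, where $\|\cdot\|_1$ is the trace norm. The Powers–Størmer inequality gives

$$
W_2^2\big(\mathcal N(0,S_x),\mathcal N(0,S)\big)\le\|S_x^{1/2}-S^{1/2}\|^2\le\|S_x-S\|_1 .
$$

Finally, $q^x=\mathbb E\,\mathcal N(\Phi'g(x),S_x)$ with $\Phi'\sim\mathcal N(\Phi_0,\Sigma-\Sigma_\tau)$. By (12),

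$$
\mathcal F(q)\le\mathbb E\int\mathcal L_x\big(\mathcal N(\Phi'g(x),S)\big)d\mu+\frac C\tau+C\sqrt{\tau\chi}
\le J_{\rm VAE}+\frac C\tau+C\sqrt{\tau\chi}.
$$

Optimizing over $\tau$ and combining the two bounds, we obtain

$$
-C\sqrt\chi\le J-J_{\rm VAE}\le C\big(\varepsilon+\chi^{1/3}\big).
$$

Both sides tend to zero, uniformly over the potentials. ∎
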